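# The Rescaled Hadamard Graph Is a Minimax Optimal Summary of Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hadamard graph of Ashurbekova, Achard and Forbes joins two variables when their correlation and their partial correlation are both nonzero. We ask whether another weighted graph can describe dependence better, in the sense that its cut weights follow more closely the dependence between the two sides of every bipartition. For Gaussian laws of arbitrary dimension and condition number at most $\kappa$, and for every continuous dependence index of the canonical correlations, no graph has smaller worst-case distortion than a diagonal rescaling of the Hadamard product. For mutual information the optimal distortion is exactly $T/\log(1+T)$, where $T=(\kappa-1)^2/(4\kappa)$. Hyperedges of size $k$ replace $T$ by $T/k^2$, up to constant factors. On positive pairwise Markov fields with finite alphabets, the analogous weights are optimal up to a cube for every continuous symmetric index that obeys data processing. All results concern population graphs.

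**Index Terms**—structure learning, Hadamard product, lower bound, graph cut, Jeffreys information, data processing

## I. Introduction

Graphs of statistical dependence are often read at the level of groups of nodes. In brain connectivity, for example, the total weight joining a set of regions to the other regions is taken to measure how strongly the two sets are coupled. Many edge weights are available, and one would like to know which of them best supports this reading.

Let $Y=(Y_1,\dots,Y_p)$ be Gaussian with covariance $\Sigma$, precision $\Theta=\Sigma^{-1}$, correlation matrix $R=(r_{ij})$ and partial correlation matrix $\Gamma=(\gamma_{ij})$. Ashurbekova, Achard and Forbes [2] introduced the graph of $R\circ\Gamma$ to handle common causes and common effects together. They chose the product because it is tractable and has the desired zeros. The present paper determines how far this choice can be improved as a description of dependence between groups.

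One improvement is possible. With $v_i=\Sigma_{ii}\Theta_{ii}$, put

$$\omega_{ij}=\sqrt{v_iv_j}\;r_{ij}\gamma_{ij}=-\Sigma_{ij}\Theta_{ij}\qquad(i\ne j).\tag{1}$$

This rescaling keeps the edges of the Hadamard graph and removes the negative cuts that $R\circ\Gamma$ can have. Our results limit any further improvement.

- Over Gaussian laws with bounded condition number and arbitrary dimension, (1) has the smallest worst-case distortion among all weighted graphs. This holds simultaneously for all continuous indices of the canonical correlations (Theorem 1). For additive indices we also determine what hyperedges can gain (Theorem 2).
- In each dimension $p\ge4$, (1) is the only continuous rule, up to a multiple and additive constants, for which mixing two variables does not affect the graph obtained by merging them (Theorem 3). Both kinds of zeros required in [2] follow from this invariance once the constants are removed.
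- On positive finite pairwise Markov fields, if graphs can follow a continuous symmetric data-processing index within a factor $D$, then the analogue of (1) follows it within $D^3$ (Theorem 4).

Section II reviews earlier work and Section III defines distortion. Sections IV to VI prove the theorems, and Section VII gives examples.

## II. Prior work

The matrix $\Sigma\circ\Theta$ was studied by Fiedler [5], and $\Sigma\circ\Theta-I$ is known to be positive semidefinite. Boege et al. [3] studied Gaussian laws with zeros in both $\Sigma$ and $\Theta$, and showed that the components of the intersection graph are independent. The Jeffreys information of Gaussian vectors is classical [8]. In general it is the sum of mutual and lautum information [13], and the cancellation behind Proposition 1 below is standard (see, e.g., [1]). We claim no novelty for that proposition.

Devanur et al. [4] showed that graph cuts approximate every nonnegative symmetric submodular function vanishing on the empty set within a factor $p-1$, and that a factor $p/4$ can be necessary. They also noted an extension of the lower bound to hypergraphs. We use their notion of distortion. Their upper bound covers mutual information but grows with the dimension. Theorem 1 gives an exact, dimension-free value and does not require submodularity. Cut representations of entanglement entropy are studied in [15].

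Our proofs use the symmetrization of Minsky and Papert [9]. Theorem 2 combines it with Markov's polynomial inequality, as in [12]. The bilinearity step in Theorem 3 is a variant of Gleason's theorem [6] for oblique projections, a setting considered in [11]. We prove the version we need.

The closest results to Theorem 4 are axiomatic. Additive divergences that obey data processing are mixtures of Rényi divergences [10]. Additive information costs that are continuous and linear under dilution are combinations of Kullback–Leibler divergences [14]. We assume neither exact additivity nor linearity under dilution. We derive approximate additivity from the graphs, and use data processing in both arguments.

## III. Hadamard weights and distortion

A *pairwise model* has density proportional to
$$\exp\Big(\sum_i\phi_i(y_i)+\sum_{i<j}\phi_{ij}(y_i,y_j)\Big).$$
We consider nondegenerate centred Gaussian laws, and models with finite alphabets and real-valued potentials. With $Y'$ an independent copy of $Y$, define the *Hadamard weights*
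$$\omega_{ij}=\mathbb E\,\phi_{ij}(Y_i,Y_j)-\mathbb E\,\phi_{ij}(Y_i,Y_j').$$
In the Gaussian case $\phi_{ij}=-\Theta_{ij}y_iy_j$, which gives (1).

For symmetric real weights $w$ and $A\subseteq V=\{1,\dots,p\}$, write $w(A)=\sum_{i\in A,\,j\in\bar A}w_{ij}$. The Jeffreys information is
$$J(X;Z)=\mathrm{KL}(P_{XZ}\|P_X\otimes P_Z)+\mathrm{KL}(P_X\otimes P_Z\|P_{XZ}).$$

**Proposition 1.** *In a pairwise model, $\omega_{ij}=0$ if $Y_i$ and $Y_j$ are independent, either marginally or given all other variables. Moreover, $\omega(A)=J(Y_A;Y_{\bar A})$ for every $A$.*

*Proof.* Marginal independence makes the two expectations equal. Conditional independence makes $\phi_{ij}$ a function of $y_i$ plus a function of $y_j$, with the same effect.

Next, $J(Y_A;Y_{\bar A})$ is the integral of $\log\big(dP/d(P_A\otimes P_{\bar A})\big)$ against $P-P_A\otimes P_{\bar A}$. This signed measure annihilates functions of $y_A$ alone and of $y_{\bar A}$ alone. Only the potentials crossing the cut remain. □

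Let $F$ be an index of dependence. Write $F(A)=F(Y_A;Y_{\bar A})$, with $F(\emptyset)=F(V)=0$. Call $D$ *admissible* for a class $\mathcal M$ if every law in $\mathcal M$ has weights $w$ such that

$$F(A)\le w(A)\le D\,F(A)\qquad\text{for all }A\subseteq V.\tag{2}$$

The weights may be negative, dense, and chosen with full knowledge of the law and of $F$. The *distortion* $\mathcal D(F,\mathcal M)\in[1,\infty]$ is the infimum of the admissible $D$. Define $\mathcal D_H(F,\mathcal M)$ in the same way, but require $w=c\,\omega$ with one constant $c$ for the whole class. Clearly $\mathcal D\le\mathcal D_H$.

We repeatedly use the fact that (2) is preserved when $w$ is averaged over a group of node permutations leaving the law invariant.

## IV. Lower bounds for Gaussian models

Let $\rho_a$ be the canonical correlations between $Y_A$ and $Y_{\bar A}$, and put $t_a=\rho_a^2/(1-\rho_a^2)$. By block inversion, the nonzero $t_a$ are the nonzero eigenvalues of

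$$\Sigma_{AA}\Theta_{AA}-I=-\Sigma_{A\bar A}\Theta_{\bar AA}.\tag{3}$$

Thus $\omega(A)=|t|:=\sum_at_a$.

A *Gaussian index* is a symmetric function $F(t)\ge0$ of finite nonnegative sequences that is continuous for each length, is unchanged by appending zeros, and vanishes exactly at $t=0$. Mutual information, $\frac12\sum_a\log(1+t_a)$, is an example.

For $\kappa>1$, let $\mathcal G_\kappa$ contain the Gaussian laws, of all dimensions, whose correlation matrix has condition number at most $\kappa$. Wielandt's inequality [7] states that
$$|x^\top Ry|\le\frac{\kappa-1}{\kappa+1}\,(x^\top Rx)^{1/2}(y^\top Ry)^{1/2}\qquad\text{whenever }x^\top y=0.$$
Hence every $t_a$ is at most $T=(\kappa-1)^2/(4\kappa)$.

**Theorem 1.** *For every Gaussian index $F$,*

$$\mathcal D(F,\mathcal G_\kappa)=\mathcal D_H(F,\mathcal G_\kappa)=\frac{\sup_t F(t)/|t|}{\inf_t F(t)/|t|},\tag{4}$$

*where $t$ ranges over nonzero finite sequences in $[0,T]$. For mutual information this equals $T/\log(1+T)$.*

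*Proof.* If the ratio is finite, the weights $\big(\sup_tF(t)/|t|\big)\omega$ show that $\mathcal D_H$ is at most that ratio.

For the lower bound, consider a block of $m$ variables with

$$\Sigma=I+\frac{\kappa-1}{m}\mathbf 1\mathbf 1^\top,\qquad \Theta=I-\frac{\kappa-1}{\kappa m}\mathbf 1\mathbf 1^\top.\tag{5}$$

Its correlation matrix has condition number $\kappa$, and $\omega_{ij}=4T/m^2$. A cut with $a$ variables on one side has cross-covariance of rank at most one. Its only possibly nonzero parameter is therefore $t=4Ta(m-a)/m^2$. Let $S_m\subset[0,T]$ be the set of these values.

Take $N\ge2$ independent blocks. This law lies in $\mathcal G_\kappa$, and its cuts realize every sequence in $S_m^N$. Suppose that $w$ satisfies (2). Average it over permutations within blocks and permutations of the blocks. The result has one value within blocks and one value between blocks. The second value is zero, because $F$ vanishes on the cut isolating a whole block.

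The averaged weights are thus a multiple of $\omega$. Consequently
$$F(s)/|s|\le D\,F(t)/|t|\qquad\text{for all nonzero }s,t\in S_m^N.$$
Let $m\to\infty$ and use continuity. Since $N$ is arbitrary, (4) follows. The value for mutual information follows because $\log(1+t)/t$ decreases from $1$. □

We next allow hyperedges. Define $\mathcal D_k$ by replacing $w(A)$ in (2) with
$$g(A)=\sum_{e\subseteq V,\ |e|\le k}g_e(A\cap e),$$
where the $g_e$ are arbitrary real functions. Equivalently, $g$ is a polynomial of degree at most $k$ in the indicator vector of $A$.

**Theorem 2.** *Let $F(t)=\sum_af(t_a)$ be a Gaussian index, $k\ge2$ and $d=\lfloor k/2\rfloor$. Then $\mathcal D_k(F,\mathcal G_\kappa)$ is the infimum of the $D$ for which a polynomial $q$ of degree at most $d$ satisfies $f\le q\le Df$ on $[0,T]$. For mutual information, with $x=T/d^2$,*
$$\frac14\,\frac{x}{\log(1+x)}\le\mathcal D_k(F,\mathcal G_\kappa)\le32\,\frac{x}{\log(1+x)}.$$

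*Proof.* Any such $q$ has $q(0)=0$. With $P=\operatorname{diag}(\mathbf 1_A)$, put
$$g(A)=\operatorname{tr}q\big(-P\Sigma(I-P)\Theta\big).$$
This has degree at most $2d$ in $\mathbf 1_A$, and it equals $\sum_aq(t_a)$ by (3). Hence $F\le g\le DF$.

Conversely, take a valid $g$ for the block (5). Average it over permutations and over complementation of $A$. The result is a polynomial in $a=|A|$, of degree at most $k$, invariant under $a\mapsto m-a$. It is therefore a polynomial $q_m$ of degree at most $d$ in $t=4Ta(m-a)/m^2$, and $f\le q_m\le Df$ on $S_m$.

Along powers of two, the sets $S_m$ are nested and have dense union. The $q_m$ are eventually bounded at $d+1$ fixed points, so a subsequence converges. Its limit is the required $q$.

For mutual information we may take $f(t)=\log(1+t)$. Write $t=T\sin^2\theta$ with $0\le\theta\le\pi/2$. Then $\sin^2j\theta$ is a polynomial of degree $j$ in $t$.

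*Lower bound.* The polynomial $\psi(t)=\sin^2(d\theta)/(d^2\sin^2\theta)$ has degree $d-1$. It satisfies $\psi(0)=1$ and $0\le\psi\le\min(1,x/t)$. Hence $q\psi$ takes values in $[0,D\log(1+x)]$, and its derivative at $0$ is at least $1$.

Markov's inequality bounds the derivative of a polynomial of degree $\ell$ on $[0,T]$ by $\ell^2/T$ times the length of its range. This gives $1\le4D\log(1+x)/x$.

*Upper bound.* Put $\chi_j(t)=j^{-1}\sum_{l=1}^j\sin^2l\theta$. We claim that
$$\tfrac18\min(1,j^2t/T)\le\chi_j(t)\le\min(1,j^2t/T).$$
The right inequality follows from $|\sin l\theta|\le l\sin\theta$. If $j\theta\le\pi/2$, the left one follows from $\sin l\theta\ge2l\theta/\pi$. Otherwise $j\ge2$ and $j\sin\theta\ge\sqrt2$. Summing the cosines then gives $\chi_j\ge\frac12-\frac1{2j\sin\theta}>\frac18$.

For each $y\ge x$ there is thus a polynomial $q_y$ of degree at most $d$ lying between $\min(t,y)$ and $32\min(t,y)$ on $[0,T]$. If $y\le T$, take $32y\chi_j$ with $j=\lfloor\sqrt{T/y}\rfloor$. If $y>T$, take $t$. The polynomial $q=\int_0^\infty q_{\max(x,y)}(1+y)^{-2}dy$ lies between $h$ and $32h$, where
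$$h(t)=\int_0^\infty\frac{\min(t,\max(x,y))}{(1+y)^2}\,dy=\begin{cases}t,&t\le x,\\ x+\log\frac{1+t}{1+x},&t>x.\end{cases}$$
Finally, $f\le h\le\frac{x}{\log(1+x)}f$. □

## V. Uniqueness in fixed dimension

Theorem 1 lets the dimension grow. An exact characterization already holds with four variables.

A *rule* assigns symmetric weights $w_{ij}(\Sigma)$ to each positive definite $p\times p$ matrix. A *mixing* of $i$ and $j$ replaces $(Y_i,Y_j)$ by an invertible linear image of itself. Call the rule *consistent* if every such mixing preserves $w_{kl}$ and $w_{ik}+w_{jk}$ for all $k,l\notin\{i,j\}$. These are the weights of the graph in which $i$ and $j$ have been merged.

**Theorem 3.** *Let $p\ge4$. A continuous rule is consistent if and only if $w_{ij}=c\,\omega_{ij}+b_{ij}$ for constants $c$ and $b_{ij}$.*

*Proof.* A mixing of $i,j$ preserves $\Sigma_{kl}$, $\Theta_{kl}$ and $\Sigma_{k,\{i,j\}}\Theta_{\{i,j\},k}$. This proves sufficiency.

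For necessity, write $\Sigma$ as the Gram matrix of a basis $y_1,\dots,y_p$ of $\mathbb R^p$. The dual basis $z_1,\dots,z_p$ has Gram matrix $\Theta$. Mixings generate all invertible transformations of any set of at least two coordinates. Therefore $w_{kl}$ depends only on $(y_k,z_k,y_l,z_l)$, and the row sum $\sum_{l\ne k}w_{kl}$ depends only on $(y_k,z_k)$.

Fix $(y_k,z_k)$. The spaces $E=z_k^\perp$ and $E'=y_k^\perp$ are dual under the inner product. Write $w_{kl}=\mu_l(y_l,z_l)$, where $\mu_l$ is defined on all $(y,z)\in E\times E'$ with $\langle y,z\rangle=1$. Rescaling $y_l$ changes no other term of the row sum, so $\mu_l(sy,z/s)=\mu_l(y,z)$.

*Step 1: $\mu_l$ is bilinear.* Let $a,b\in E\cap z^\perp$ be linearly independent. Choose a basis with $(y_l,z_l)=(y,z)$, $y_m=a$ and $y_n=b$. Replacing $y_l$ by $y+sa+tb$ changes $z_m$ to $z_m-sz$ and $z_n$ to $z_n-tz$. It changes no other dual vector.

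Since the row sum is constant, $\mu_l(y+sa+tb,z)$ is a function of $s$ plus a function of $t$. Thus $a\mapsto\mu_l(y+a,z)-\mu_l(y,z)$ is additive on independent pairs. By continuity it is linear. So $\mu_l$ is affine in $y$. Exchanging the two bases shows that it is affine in $z$.

On $\{\langle y,z\rangle\ne0\}$, the function
$$B(y,z)=\langle y,z\rangle\,\mu_l\big(y/\langle y,z\rangle,z\big)=\langle y,z\rangle\,\mu_l\big(y,z/\langle y,z\rangle\big)$$
therefore agrees with a linear form in each argument separately. Choose bases $(e_\alpha)$ of $E$ and $(f_\beta)$ of $E'$ with all $\langle e_\alpha,f_\beta\rangle\ne0$. Expanding $y=\sum s_\alpha e_\alpha$ and then $z=\sum t_\beta f_\beta$ gives
$$B(y,z)=\sum_{\alpha,\beta} s_\alpha t_\beta B(e_\alpha,f_\beta)$$
whenever all $\langle e_\alpha,z\rangle\ne0$. Linearity in $z$ removes this restriction. Hence $\mu_l(y,z)=\langle My,z\rangle$ for a linear map $M$ of $E$.

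*Step 2: the form of $M$.* Suppose $v_k>1$. Then the orthogonal projection $u=y_k-z_k/|z_k|^2$ of $y_k$ on $E$ is nonzero. The rule depends only on Gram matrices, so $M$ commutes with every orthogonal map of $E$ fixing $u$. Hence $M$ is a combination of $uu^\top$ and the identity. Since $\langle u,y_l\rangle=\Sigma_{kl}$ and $\langle u,z_l\rangle=-\Theta_{kl}/\Theta_{kk}$, we obtain
$$w_{kl}=c(v_k)\,\omega_{kl}+b(v_k).$$
For fixed $k,l$, the coefficients depend only on $v_k$. Indeed, pairs $(y_k,z_k)$ with equal $v_k$ differ by an orthogonal map and a rescaling, and these preserve $w_{kl}$ and $\omega_{kl}$. Likewise $w_{kl}=c'(v_l)\omega_{kl}+b'(v_l)$ when $v_l>1$.

*Step 3: the coefficients are constant.* Take a Gaussian Markov chain $m-k-l-n$, with the other variables independent. Its three edge weights, each of the form $r^2/(1-r^2)$, are arbitrary nonnegative numbers. From $\Sigma\Theta=I$,
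$$v_k=1+\omega_{mk}+\omega_{kl},\qquad v_l=1+\omega_{kl}+\omega_{ln}.$$
For any prescribed $v_k,v_l>1$, the weight $\omega_{kl}$ can thus range over an interval. It follows that $c(v_k)=c'(v_l)$ and $b(v_k)=b'(v_l)$. By continuity, $w_{kl}=c_{kl}\omega_{kl}+b_{kl}$ everywhere, with constant coefficients.

Finally, swap $Y_l$ and $Y_m$ in a law with $\omega_{kl}\ne\omega_{km}$. Consistency gives $c_{kl}=c_{km}$, so all these constants agree. □

**Remark 1.** The condition $p\ge4$ is needed. For $p=3$, the rule $w_{ij}=v_i^2+v_j^2-v_k^2$, where $\{i,j,k\}=\{1,2,3\}$, is consistent.

## VI. Lower bound for discrete models

Let $\mathcal F$ be the class of pairwise models with finite alphabets, with no bound on $p$ or on the alphabet sizes. A *positive pair* is a pair of finite-valued variables whose joint probabilities are all positive, after null values of each variable are deleted.

A *monotone index* is a function $F(X;Z)=F(Z;X)\in[0,\infty)$ of the law of a positive pair. We require it to be continuous for fixed alphabets, not identically zero, and nonincreasing when either argument is passed through a channel.

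**Theorem 4.** *Let $F$ be a monotone index and let $D$ be admissible for $\mathcal F$. Then there is $c>0$ such that $cJ\le F\le D^3cJ$ on all positive pairs. Consequently*
$$\mathcal D(F,\mathcal F)\le\mathcal D_H(F,\mathcal F)\le\mathcal D(F,\mathcal F)^3.$$
*In particular, the positive multiples of $J$ are the only monotone indices represented exactly by graphs on $\mathcal F$.*

The proof first shows that $F$ is nearly additive over conditionally independent observations. It then simulates one large sample from another with larger $J$, using side information of negligible $F$.

Fix $F$ and $D$. Data processing in both directions shows that $F$ is unchanged when an argument is replaced by a sufficient statistic, or when its atoms are split at random. A law is *rational* if all its probabilities are rational. The *spread* of a positive channel $K$ is $\max_{y,u,u'}\log\big(K(y|u')/K(y|u)\big)$.

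**Lemma 1.** *Let $Q$ be a channel from a finite set to itself, and $K$ a positive channel from that set. Suppose that*
$$\sum_{u'\ne u}Q(u'|u)K(y|u')\le\tfrac13K(y|u)\qquad\text{for all }u,y.$$
*Then $K$ is $Q$ followed by a channel. The hypothesis holds if $K$ has spread at most $\lambda$ and $Q$ has error probability at most $e^{-\lambda}/3$ at every input.*

*Proof.* Regard channels as matrices with rows indexed by inputs. Let $\Delta$ be the diagonal part of $Q$. Summing the hypothesis over $y$ gives $\Delta_{uu}\ge2/3$. So $Q$ is invertible, and $G=(Q-\Delta)\Delta^{-1}$ satisfies $0\le GK\le K/2$ entrywise. The series
$$M=\Delta^{-1}\sum_{j\ge0}G^{2j}(K-GK)$$
converges, is nonnegative, and satisfies $QM=K$. Its rows sum to one, because $QM\mathbf 1=\mathbf 1=Q\mathbf 1$. The last assertion is immediate. □

**Lemma 2.** *If $U$ has a rational law, there is $C_U$ such that $F(U;X)\le C_U(1+\lambda)$ for every positive channel $U\to X$ of spread at most $\lambda$.*

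*Proof.* Split atoms so that $U$ is uniform on $N\ge2$ colours. Put $\beta=N^2(1+2\log N)$. Consider the Potts model on $2m$ nodes,
$$P(z)\propto\exp\Big(-\frac\beta m\,\#\{i<j:z_i\ne z_j\}\Big).$$
The channel from one node to all the others has spread at most $2\beta$. By Lemma 1 it can be simulated from a fixed positive channel with error probability $e^{-2\beta}/3$. Hence $F(\{1\})\le C_N$, uniformly in $m$.

After averaging, the weights in (2) are all equal. So for $|A|=m$,
$$F(A)\le D\,\frac{m^2}{2m-1}\,F(\{1\})\le DmC_N.$$

Take the most frequent colour in each half, breaking ties uniformly. If the two colours differ, at least $m^2/N^2$ pairs of nodes disagree. The normalizing constant is at least one, so this event has probability at most $N^{2m}e^{-\beta m/N^2}=e^{-m}$.

By symmetry the first colour is uniform, and the same error bound holds given its value. For $m=\lceil\lambda\rceil+2$, Lemma 1 and data processing give $F(U;X)\le F(A)\le DmC_N$. □

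**Lemma 3.** *Let $U$ have a rational law, and let $X_1,\dots,X_r$ be conditionally independent outputs of positive channels from $U$. Then*
$$D^{-1}\sum_iF(U;X_i)\le F(U;X_1,\dots,X_r)\le D\sum_iF(U;X_i).$$

*Proof.* Form the star with centre $U$ and $m\ge2$ conditionally independent copies of each $X_i$. It belongs to $\mathcal F$. If $A$ consists of $n_i$ leaves of type $i$, sufficiency gives $F(A)=F(U;X_A)=:\Phi(n)$, which does not depend on $m$.

Average the weights over permutations within each type. The cut weight becomes a polynomial $q_m(n)$ of degree at most two, with $q_m(0)=0$ and $\Phi\le q_m\le D\Phi$. Its values at $\sum_in_i\le2$ determine it. So a subsequence converges to a polynomial $q$ with $\Phi\le q\le D\Phi$ on $\mathbb N^r$.

Lemma 2 gives $\Phi(n)=O(\sum_in_i)$, which forces the quadratic part of $q$ to vanish. Thus $q$ is linear. Evaluating at the unit vectors and at $(1,\dots,1)$ proves the claim. □

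All independent pairs have the same value of $F$, since each can be simulated from any other. Lemma 3 with large $r$ shows that this value is zero.

**Lemma 4.** *There is $C=C(F,D)$ with the following property. Let $U$ have a rational law. Let $W$ be a function of $U$ with at most $M\ge2$ values, equal to a fixed value outside an event of probability at most $\varepsilon$. For every $\lambda\ge1$ there is a positive channel $U\to L$ from which $W$ can be decoded with error probability at most $e^{-\lambda}$ at every input, and*
$$F(U;L)\le C\sqrt\varepsilon\,(\lambda+\log M)\log M.$$

*Proof.* A *test* of an event determined by $U$ is its indicator $B$, flipped with probability $2/5$. Call the result $S$. By sufficiency, $F(U;S)=\eta(\pi)$ depends only on the probability $\pi$ of the event. Also $\eta(0)=\eta(1)=0$.

We first show that $\eta$ is bounded. The function $P(b,s)/(P(b)P(s))-1$ is centred in each binary argument and is at most $1/2$ in absolute value. It thus equals $\frac12f(b)g(s)$, with $f,g$ centred and bounded by one. Take fair signs $\xi,\zeta$ with correlation $1/2$. The channels $P(b)(1+\xi f(b))$ and $P(s)(1+\zeta g(s))$ produce $(B,S)$ from them. Hence $\eta\le F(\xi;\zeta)$.

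Encode $W$ in $\lceil\log_2M\rceil$ bits, giving the fixed value the zero word. Test each bit $O(\lambda+\log M)$ times and decode by majority. Hoeffding's inequality gives the required error probability. Lemma 3 gives

$$F(U;L)\le C(\lambda+\log M)\log M\;\sup_{\pi\le\varepsilon,\ \pi\in\mathbb Q}\eta(\pi).\tag{6}$$

It remains to show $\eta(\pi)=O(\sqrt\pi)$ for rational $\pi\in(0,1)$. Take a variable with $N=\lfloor1/\pi\rfloor$ atoms of mass $\pi$ and at most one further atom. Test each of the $N$ atoms once. The joint channel has spread at most $2\log(3/2)<1$.

By Lemma 1, this channel can be simulated from the channel in (6) that decodes the whole variable with $\lambda=3$. Lemma 3 and the boundedness of $\eta$ now give $N\eta(\pi)=O(\log^2(N+1))$. This suffices, since $N\ge1/(2\pi)$. □

*Proof of Theorem 4.* Take two dependent positive pairs with rational laws. Denote their index values by $F_1,F_2$ and their Jeffreys informations by $J_1,J_2$. We will show that

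$$F_2/J_2\le D^3F_1/J_1.\tag{7}$$

*Step 1: two symmetric samples.* Split atoms so that both pairs are given by channels $K_1,K_2$ from a uniform variable $Y_0$ on $N$ points. Then
$$J_s=N^{-2}\sum_{y,y'}\mathrm{KL}\big(K_s(\cdot|y)\,\|\,K_s(\cdot|y')\big),\qquad s=1,2.$$
Choose positive integers $r_1,r_2$ with $r_1J_1>r_2J_2$. Let $\mathbf X_s$ contain $r_sn$ outputs of $K_s(\cdot|\tau Y_0)$ for every permutation $\tau$ of the $N$ points. All outputs are conditionally independent given $Y_0$. By Lemma 3,

$$F(\mathbf X_1;Y_0)\le D\,N!\,r_1nF_1,\qquad F(\mathbf X_2;Y_0)\ge D^{-1}N!\,r_2nF_2.\tag{8}$$

Given $Y_0=y$, the log-likelihood ratio of $y$ against any $y'\ne y$ in $\mathbf X_s$ has mean $na_s$, where $a_s=(N-2)!\,N^2r_sJ_s$. Thus $a_1>a_2>0$. From now on $n$ is large and everything else is fixed.

Let $U$ record the number of occurrences of each output symbol, for each $\tau$ and each $s$. It has a rational law and $n^{O(1)}$ values. The posterior of $Y_0$ given $\mathbf X_s$ alone is a function $\mu_s(\cdot|U)$ of $U$. Regard it as a positive channel $U\to Z_s$.

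The pair $(\mathbf X_s,Z_s)$ has the law of $(\mathbf X_s,Y_0)$, and the counts of $\mathbf X_s$ are sufficient for $Z_s$. Hence
$$F(U;Z_s)=F(\mathbf X_s;Y_0).$$
The spread of $\mu_2$ is at most $bn$, for a constant $b$.

*Step 2: side information.* Put $\delta=n^{2/3}$. Call $u$ *typical with label $y$* if
$$\Big|\log\frac{\mu_s(y|u)}{\mu_s(y'|u)}-na_s\Big|\le\delta\qquad\text{for all }y'\ne y\text{ and }s=1,2.$$
The label is unique, and it has probability at least $1/N$ under both posteriors. By Hoeffding's inequality, given $Y_0=y$, the variable $U$ is typical with label $y$ except with probability $e^{-\Omega(n^{1/3})}$. In particular, every label occurs.

Apply Lemma 4 twice. Let $L_1$ decode $U$ with error at most $e^{-3\delta}$. Let $L_2$ decode, with error at most $e^{-(b+1)n}$, the variable equal to $U$ when $U$ is atypical and to a blank otherwise. Then
$$F(U;L_1)+F(U;L_2)=o(n).$$
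Take $Z_1,L_1,L_2$ conditionally independent given $U$.

*Step 3: simulation.* Estimate $U$ from $(Z_1,L_1,L_2)$ as follows. If $L_2$ decodes to an atypical value, output it. Otherwise, if $L_1$ decodes to a typical value with label $Z_1$, output that value. In the remaining case, output a fixed typical value with label $Z_1$.

Let $Q$ be the resulting channel. For $u'\ne u$, put $\Lambda=\max_y\mu_2(y|u')/\mu_2(y|u)$. There are three cases.

- If $u$ or $u'$ is atypical, output $u'$ requires an error in decoding $L_2$. So $Q(u'|u)\le e^{-(b+1)n}$, while $\Lambda\le e^{bn}$.
- If both are typical with different labels, $Z_1$ must equal the label of $u'$. So $Q(u'|u)\le e^{-na_1+\delta}$, while $\Lambda\le Ne^{na_2+\delta}$.
- If both are typical with the same label, $Z_1$ must equal that label and $L_1$ must be decoded wrongly. So $Q(u'|u)\le e^{-3\delta}$, while $\Lambda\le Ne^{2\delta}$.

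In every case $Q(u'|u)\Lambda\le Ne^{-\delta}$. The sum over the $n^{O(1)}$ values of $u'$ is at most $1/3$. By Lemma 1, the channel $\mu_2$ can be simulated from $(Z_1,L_1,L_2)$. Lemma 3 then yields
$$F(U;Z_2)\le F(U;Z_1,L_1,L_2)\le D\,F(U;Z_1)+o(n).$$

With (8), this gives $r_2F_2\le D^3r_1F_1$. Letting $r_1/r_2$ decrease to $J_2/J_1$ proves (7).

Continuity extends (7) to all dependent positive pairs. Put $c=\inf F/J$ over these pairs. Since $F$ is not identically zero, (7) gives $c>0$ and $cJ\le F\le D^3cJ$. By Proposition 1, the weights $D^3c\,\omega$ satisfy (2) with $D^3$ in place of $D$. □

## VII. Illustration

*Values of the distortion.* For mutual information, Theorem 1 gives about $1.83$ at $\kappa=10$ and $7.57$ at $\kappa=100$. For $\sum_a\rho_a^2$ it gives $1+T$. For $\max_a\rho_a^2$ it gives infinity at every $\kappa>1$. By Theorem 2, keeping the distortion of mutual information bounded as $\kappa\to\infty$ requires hyperedges of size of order $\sqrt\kappa$, and this size suffices.

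*The rescaling is needed.* Take standard Gaussian variables with $r_{12}=r_{23}=1/2$ and $r_{13}=1/8$. Add $Y_4=Y_2+\epsilon\xi$, where $\xi$ is an independent standard Gaussian. Then $\gamma_{13}=-1/6$ and $\gamma_{14}=0$, while $\gamma_{12}\to0$ as $\epsilon\to0$. The cut of $R\circ\Gamma$ at $\{1\}$ tends to $-1/48$, and its cut at $\{4\}$ is positive. For small $\epsilon$, no multiple of $R\circ\Gamma$ satisfies (2) for any Gaussian index.

*Some restriction on interactions is needed.* On $\{-1,1\}^p$ with $p\ge3$, take $P(y)\propto\exp(y_1\cdots y_p)$. The variables are pairwise independent, so the Hadamard graph is empty. Yet $J$ has the same positive value on every nontrivial cut. This is the extremal function of [4], and averaging shows that every graph has distortion at least $p/4$.

## VIII. Conclusion

As a description of dependence across cuts, the product proposed in [2] can be improved by a diagonal rescaling. Over Gaussian laws with bounded condition number, no weighted graph improves on the rescaled product in the worst case, for any Gaussian index. Over positive finite pairwise models, no graph can reduce its worst-case distortion below the cube root, for any monotone index. We do not know whether the exponent three is optimal. These results do not address estimation rates or the recovery of a causal skeleton.
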